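\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\ch}{ch}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Differentiability of the Parisi formula by a change of variables.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talagrand showed that the Parisi formula is differentiable in each inverse temperature parameter, and Panchenko simplified his argument. We give a proof in which the Parisi functional is never differentiated. When the temperature changes, we move the Parisi measure so that the variances in the Parisi recursion stay fixed. Jensen's inequality and a tangent line then bound the Parisi formula from above to first order, and its convexity gives the matching lower bound.
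\end{abstract}

\section{Introduction and main results.}

The mixed $p$-spin Hamiltonian on $\{-1,+1\}^N$ is the Gaussian process
$$
H_N(\sigma)=\sum_{p\geq 1}\frac{\beta_p}{N^{(p-1)/2}}\sum_{1\leq i_1,\ldots,i_p\leq N}
g_{i_1,\ldots,i_p}\,\sigma_{i_1}\cdots\sigma_{i_p},
$$
where the coefficients $g$ are independent standard Gaussian variables. In terms of the overlap $R_{1,2}=N^{-1}\sum_{i\le N}\sigma_i^1\sigma_i^2$, its covariance is
$$
\e H_N(\sigma^1)H_N(\sigma^2)=N\xi(R_{1,2}),\qquad \xi(q)=\sum_{p\geq 1}\beta_p^2q^p.
$$
We suppose that finitely many $\beta_p$ are nonzero, including at least one with $p\geq 2$, and we call such a function $\xi$ a mixture. Its derivative $\xi'$ is nonnegative and strictly increasing on $[0,1]$. For a fixed external field $h\in\mathbb{R}$, the free energy is
$$
F_N(\vec\beta)=\frac1N\,\e\log\sum_{\sigma}\exp\Bigl(H_N(\sigma)+h\sum_{i\leq N}\sigma_i\Bigr).
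$$
A formula for its limit was discovered by Parisi \cite{Parisi}. Guerra \cite{Guerra} proved the upper bound, Talagrand \cite{TPF} proved the formula for even interactions, and Panchenko \cite{Pmixed} extended it to all mixtures.

To state the formula, let $z$ be a standard Gaussian variable. For $u\in[0,1]$, $t\geq 0$ and a Lipschitz function $f$, define the Lipschitz function
$$
T_{u,t}f(x)=\frac1u\log\e\exp uf(x+\sqrt t\,z),
$$
understood as $\e f(x+\sqrt t\,z)$ when $u=0$. Given a right-continuous step function $\alpha:[0,\infty)\to[0,1]$ and $t\geq 0$, choose $0=t_0\leq\ldots\leq t_{k+1}=t$ so that $\alpha$ equals a constant $u_l$ on each $[t_l,t_{l+1})$, and put
$$
\Phi(\alpha,t)=\bigl(T_{u_0,\,t_1-t_0}\cdots T_{u_k,\,t_{k+1}-t_k}\log\ch\bigr)(h).
$$
The choice of partition does not matter, because $T_{u,s}T_{u,t}=T_{u,s+t}$. Let $\M$ be the space of probability measures on $[0,1]$ with the weak topology. If $m\in\M$ has finite support, $Q$ has law $m$, and $\alpha$ is the c.d.f.\ of $\xi'(Q)$, then the Parisi functional is
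\begin{equation}\label{func}
\PP(m,\xi)=\Phi\bigl(\alpha,\xi'(1)\bigr)-\frac12\bigl(\theta(1)-\e\,\theta(Q)\bigr),
\qquad \theta(q)=q\xi'(q)-\xi(q).
\end{equation}
In the notation of \cite{Pdiff}, one takes $u_l=m_l$, and $t_l=\xi'(q_l)$ for $l\geq1$. The first term of (\ref{func}) is then $\e X_0$, and summation by parts gives $\theta(1)-\e\,\theta(Q)=\sum_l m_l(\theta(q_{l+1})-\theta(q_l))$.\footnote{The first variance in the recursion is $\xi'(q_1)$. In \cite{Pdiff} it is written as $\xi'(q_1)-\xi'(0)$, which is the same when $\beta_1=0$. In general $\xi'(0)=\beta_1^2$ has to be kept, since otherwise the functional would not depend on $\beta_1$.}

The functional $\PP(\cdot,\xi)$ extends continuously to the compact space $\M$ (see \cite{Guerra}, \cite{TPM}). The Parisi formula is
$$
\PP(\vec\beta)=\PP(\xi)=\min_{m\in\M}\PP(m,\xi),
$$
and the minimizers are called Parisi measures. By \cite{TPF} and \cite{Pmixed} (see also Chapter 3 of \cite{Pbook}),
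\begin{equation}\label{limit}
\lim_{N\to\infty}F_N(\vec\beta)=\log 2+\PP(\vec\beta).
\end{equation}
Each $F_N$ is convex in $\vec\beta$, and hence so is $\PP$. This convexity and the continuity in $m$ are the only facts about the model that the proof takes from the literature. Both are also inputs in \cite{Pdiff}.

Differentiability of $\PP$ is due to Talagrand \cite{TPM}. Panchenko's simpler proof \cite{Pdiff} differentiates the functional at its minimizers among measures with $k$ atoms, uses their stationarity equations, and lets $k\to\infty$ with the help of a bound on second derivatives that is uniform in $k$. It gives the derivative in terms of some Parisi measure. The Parisi measure is now known to be unique \cite{ACuniq}, and the derivative can also be computed by applying stochastic calculus to the Parisi PDE, as in \cite{ACleg} and Appendix B of \cite{AL}. For vector spins, see \cite{CM}. The proof below needs no stationarity equations, derivative estimates, stochastic calculus or uniqueness, and it applies directly to every Parisi measure.

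\begin{theorem}\label{main}
For every $p\geq 1$, the function $\PP(\vec\beta)$ is differentiable in $\beta_p$, and every Parisi measure $m$ at $\vec\beta$ satisfies
$$
\frac{\partial\PP(\vec\beta)}{\partial\beta_p}=\beta_p\Bigl(1-\int q^p\,dm(q)\Bigr).
$$
\end{theorem}

The idea is to keep the law of $\xi'(Q)$ fixed when $\xi$ changes, so that only explicit terms in (\ref{func}) move. Taking this law as the order parameter is not new. It is the basis of Mourrat's Hopf--Lax form of the Parisi formula \cite{Mourrat}, and Lemma \ref{compare} below amounts to inserting one trial measure in that form. Chen and Issa \cite{CI} apply the envelope theorem to a Hopf--Lax formula in the other direction, deducing uniqueness of Parisi measures from differentiability. What we add is that this change of variables proves Theorem \ref{main} directly, by elementary inequalities.

The one obstacle is that the range of $\xi'$ also changes, so $\xi'(Q)$ may have to be truncated. The first lemma bounds the cost of doing so. It could be derived from the monotonicity and Lipschitz estimates in Theorem 1 of \cite{Guerra}, but Jensen's inequality is enough.

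\begin{lemma}\label{trunc}
Let $Y$ be a random variable with finitely many values in $[0,c]$. Let $0\leq a\leq b$, and let $\tilde Y$ be the point of $[a,b]$ closest to $Y$. If $\alpha$ and $\tilde\alpha$ are the c.d.f.s of $Y$ and $\tilde Y$, then
$$
2\Phi(\tilde\alpha,b)-b\leq 2\Phi(\alpha,c)-c+\e(Y-b)^+.
$$
\end{lemma}

\begin{proof}[\bf Proof]
The operators $T_{u,t}$ preserve order and commute with adding constants. By Jensen's inequality, $T_{u,t}f$ is nondecreasing in $u$. Since $\tilde\alpha=0$ on $[0,a)$ and $\tilde\alpha=\alpha$ on $[a,b)$, it follows that
\begin{equation}\label{mono}
\Phi(\tilde\alpha,b)\leq\Phi(\alpha,b).
\end{equation}
Next, with $\lambda=e^x/(2\ch x)\in(0,1)$, concavity of the $u$th power gives
$$
\Bigl(\frac{\ch(x+y)}{\ch x}\Bigr)^u=\bigl(\lambda e^y+(1-\lambda)e^{-y}\bigr)^u
\geq\lambda e^{uy}+(1-\lambda)e^{-uy}.
$$
For $y=\sqrt t\,z$, the right side has mean $e^{u^2t/2}$. Hence
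$$
T_{u,t}\log\ch\geq\log\ch+\frac{ut}{2},
$$
with equality for $u=1$. (The case $u=0$ follows from convexity of $\log\ch$.) Applying this to the innermost operator in $\Phi$, we see that
$$
\psi(t)=2\Phi(\alpha,t)-\int_0^t\alpha(s)\,ds
$$
is nondecreasing, and that it is constant on $[c,\infty)$, where $\alpha=1$. Thus $\psi(b)\leq\psi(c)$. Substituting $\int_0^t\alpha(s)\,ds=t-\e Y+\e(Y-t)^+$ for $t=b,c$ and using (\ref{mono}) proves the lemma.
\end{proof}

\begin{lemma}\label{compare}
Let $\xi$ and $\eta$ be mixtures and let $\Delta=\eta-\xi$. For $q\in[0,1]$, let $r(q)$ be the point $r\in[0,1]$ for which $\eta'(r)$ is closest to $\xi'(q)$. Then, for all $m\in\M$,
\begin{equation}\label{key}
\PP(\eta)\leq\PP(m,\xi)+\frac12\int\bigl(\Delta(1)-\Delta(r(q))\bigr)\,dm(q).
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof]
Since $\eta'$ is continuous and strictly increasing, $r$ is well defined and continuous. The right side of (\ref{key}) is therefore continuous in $m$, and we may assume that $m$ has finite support. Let $Q$ have law $m$, and put
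$$
\tilde Q=r(Q),\qquad Y=\xi'(Q),\qquad \tilde Y=\eta'(\tilde Q).
$$
Lemma \ref{trunc} applies to $Y$ and $\tilde Y$ with $a=\eta'(0)$, $b=\eta'(1)$ and $c=\xi'(1)$. Moreover,
$$
(Y-b)^+=\tilde Q\,(Y-\tilde Y),
$$
because $\tilde Q=1$ and $\tilde Y=b$ when $Y>b$, while $\tilde Q=0$ when $Y<a$, and $\tilde Y=Y$ otherwise. If $\tilde m$ is the law of $\tilde Q$, definition (\ref{func}) reads
\begin{align*}
2\PP(m,\xi)&=2\Phi(\alpha,c)-c+\xi(1)+\e\bigl(QY-\xi(Q)\bigr),\\
2\PP(\tilde m,\eta)&=2\Phi(\tilde\alpha,b)-b+\eta(1)+\e\bigl(\tilde Q\tilde Y-\eta(\tilde Q)\bigr).
\end{align*}
When we subtract and use Lemma \ref{trunc}, the terms $\tilde Q\tilde Y$ cancel, leaving
\begin{align*}
2\PP(\tilde m,\eta)-2\PP(m,\xi)
&\leq\Delta(1)+\e\bigl(\xi(Q)+\xi'(Q)(\tilde Q-Q)-\eta(\tilde Q)\bigr)\\
&\leq\Delta(1)+\e\bigl(\xi(\tilde Q)-\eta(\tilde Q)\bigr),
\end{align*}
since $\xi$ lies above its tangent lines on $[0,1]$. As $\PP(\eta)\leq\PP(\tilde m,\eta)$, we obtain (\ref{key}).
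\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $m$ be a Parisi measure for $\xi$. For small $|s|$, let $\eta_s$ be the mixture obtained by replacing $\beta_p$ with $\beta_p+s$, so that
$$
\Delta_s(q)=\eta_s(q)-\xi(q)=(2\beta_ps+s^2)\,q^p.
$$
Let $r_s$ be the corresponding map from Lemma \ref{compare}. By its definition, $|\eta_s'(r_s(q))-\xi'(q)|\leq|\eta_s'(q)-\xi'(q)|$, and therefore
$$
|\xi'(r_s(q))-\xi'(q)|\leq 2\max_{[0,1]}|\Delta_s'|\to0\quad\mbox{as } s\to0.
$$
Since $\xi'$ has a continuous inverse, $r_s(q)\to q$. Write $f(s)=\PP(\eta_s)$ and $D=\beta_p(1-\int q^p\,dm(q))$. By Lemma \ref{compare} and bounded convergence, for $s$ of either sign,
$$
f(s)-f(0)\leq\Bigl(\beta_ps+\frac{s^2}{2}\Bigr)\Bigl(1-\int r_s(q)^p\,dm(q)\Bigr)=Ds+o(s).
$$
Convexity of $f$ and the same bound at $-s$ give
$$
f(s)-f(0)\geq f(0)-f(-s)\geq Ds+o(s).
$$
Hence $f'(0)$ exists and equals $D$.
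\end{proof}

\section{Moments of the overlap.}

We close with the standard use of Theorem \ref{main}, following \cite{TPM} and \cite{Pdiff}. Let $\langle\cdot\rangle$ denote the Gibbs average over two independent replicas. Gaussian integration by parts gives
$$
\frac{\partial F_N}{\partial\beta_p}=\beta_p\bigl(1-\e\langle R_{1,2}^p\rangle\bigr).
$$
When convex functions converge, their derivatives converge wherever the limit is differentiable. So (\ref{limit}) and Theorem \ref{main} imply that, for every Parisi measure $m$,
\begin{equation}\label{moments}
\lim_{N\to\infty}\e\langle R_{1,2}^p\rangle=\int q^p\,dm(q)\quad\mbox{whenever }\beta_p\neq0.
\end{equation}

As observed in \cite{Pdiff}, two such moments detect the failure of self-averaging. Suppose that $\beta_{p_1},\beta_{p_2}\neq0$ for some $p_1<p_2$, and that $m$ is not a point mass. Then
$$
\liminf_{N\to\infty}\e\bigl\langle(R_{1,2}-\e\langle R_{1,2}\rangle)^2\bigr\rangle>0.
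$$
Otherwise $R_{1,2}$ would converge in probability to a constant $x$ along a subsequence. By (\ref{moments}), the norms of $q$ in $L^{p_1}(m)$ and $L^{p_2}(m)$ would both equal $|x|$, which is possible only for a point mass. For even mixtures, much stronger results on the limiting law of the overlap have recently been obtained by Aronow and Lopatto \cite{AL}.

\end{document}
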